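\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}

\title{\bf Robust Joint Modeling of Continuous and Binary Responses at Every Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous and a binary response can be fitted jointly and robustly by minimizing a density power divergence (DPD). The existing theory for this estimator keeps both the dimension $p$ and the parameter fixed. It does not describe what happens when the two classes are nearly separable. We give a finite-sample theory that is uniform in $p$ and in the strength $B$ of the logistic signal. For a class of random designs that includes all centered Gaussian laws, the nonconvex loss has a unique global minimizer with high probability once $n\ge CBp$. The minimizer has a linear expansion with an explicit remainder, and no bound contains a logarithmic factor. All linear contrasts are asymptotically normal when $Bp^2/n\to0$, and an exact bias calculation shows that this condition is sharp. For Gaussian designs, $Bp/n\to0$ suffices for null logistic contrasts. The coefficients of the continuous response need only $p\min(B,p)/n\to0$. In particular, when $p^2/n\to0$ they are asymptotically normal however strong the signal is.
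\end{abstract}

\section{Introduction}

Quality inspection often produces a measurement and a pass/fail label for the same item. In wafer lapping, for example, the thickness variation of a wafer is recorded together with a conformity indicator. Wang, Jin and Kang (2026) fit the two responses jointly with the density power divergence (DPD) of Basu et al.\ (1998), so that faulty records have limited weight. Their Theorem~1 gives a consistent and asymptotically normal sequence of estimates when the dimension and the parameter are fixed. Their verification of its assumptions uses bounded predictors.

Their experiments show why more is needed. Let $B$ be the root mean square of the true log-odds. When $B$ is large, most labels are almost deterministic, and only about $n/B$ observations are informative about the logistic coefficients. In their first simulation, $n=700$, $p=8$ and $B\approx14$, so $n/B\approx50$. In the densest case of the second, $p=50$ and $B\approx18$, so $n/B$ is smaller than $p$. A limit theorem at a fixed parameter cannot say which inferences remain valid in such cases.

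\subsection{Review of Existing Asymptotic Results}

Ghosh and Basu (2013) extended the fixed-dimensional DPD theory to non-identically distributed data. Ghosh and Majumdar (2020) and Basu et al.\ (2021) proved oracle properties for penalized DPD estimators in sparse linear and logistic regression. Normal approximation in growing dimension was studied by Portnoy (1988), Mammen (1989) and He and Shao (2000). For redescending regression estimators, Smucler (2016) obtained normality essentially when $p^3/n\to0$. Lin et al.\ (2024) gave finite-sample expansions for general Z-estimators and showed that bias creates a barrier at $n\asymp p^2$. Mei, Bai and Montanari (2018) showed that certain nonconvex classification and regression losses have a unique stationary point in a fixed ball when $n\gtrsim p\log p$. The last two papers work on bounded parameter sets, with constants that depend on the radius.

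The role of $B$ is much better understood for the convex logistic likelihood. After work of Ostrovskii and Bach (2021) and Kuchelmeister and van de Geer (2024), Chardon, Lerasle and Mourtada (2024) proved that, for Gaussian designs, $n\gtrsim Bp$ is the condition for the maximum likelihood estimator to exist and have the classical risk. Their extension to sub-exponential designs loses powers of $\log B$. Hsu and Mazumdar (2024) found, up to logarithms, the minimax rates for the direction of the coefficient vector. These results concern risk rather than limit distributions. Sur and Cand\`es (2019) obtained limit distributions when $p/n$ and $B$ converge to constants.

\subsection{Our Contribution}

We strengthen Theorem~1 of Wang, Jin and Kang (2026) for the same loss and the same limiting covariance, with independent and identically distributed predictors. We show that the sample size $n\gtrsim Bp$, known for the convex likelihood, also suffices for the unrestricted global minimizer of the joint DPD loss. We then determine when the normal limit holds. The condition for all contrasts is $Bp^2/n\to0$, and we prove that it is sharp. Much weaker conditions suffice for null logistic contrasts and for the continuous response. To our knowledge, these are the first normal limits for a robust logistic or joint estimator with sharp dependence on the signal strength.

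The main difficulty is that the loss is bounded. Sending the logistic coefficients to infinity along the true direction raises the expected loss by only $O(1/B)$, so distant minimizers must be excluded at that precision. We take the anisotropic scaling, and the idea of imposing design conditions near the decision boundary, from Chardon, Lerasle and Mourtada (2024). Localization to a band around a hyperplane follows Balcan and Long (2013). Rotation invariance is used as in Sur and Cand\`es (2019), and Poincar\'e inequalities were applied to M-estimators by Lei, Bickel and El Karoui (2018).

Section~\ref{sec:loss} introduces the loss and states the finite-sample result. Section~\ref{sec:clt} gives the limit theorems and their sharpness, and Section~\ref{sec:conc} concludes. The assumptions and all proofs are in the Supplement.

\section{DPD Loss}\label{sec:loss}

Let $(x_i,y_i,z_i)$, $i=1,\dots,n$, be independent copies of $(x,y,z)\in\R^p\times\R\times\{0,1\}$, where
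\[
\Pb(z=1\mid x)=\mu(x^\top\eta),\qquad y\mid z,x\sim \mathcal N\big(zx^\top\beta+(1-z)x^\top\omega,\ \sigma^2\big),
\]
and $\mu(s)=1/(1+e^{-s})$. The true parameter is $\theta=(\beta,\omega,\eta)$, and $\theta'=(\beta',\omega',\eta')$ denotes a candidate. As in the theorem that we extend, $\alpha>0$ is fixed and $\sigma^2$ is given. With $\pi_i'=\mu(x_i^\top\eta')$, the loss is
\begin{align*}
Q_\alpha(\theta')={}&\frac1{n\sqrt{1+\alpha}}\sum_{i=1}^n\big\{(\pi_i')^{1+\alpha}+(1-\pi_i')^{1+\alpha}\big\}\\
&-\frac{1+\alpha}{n\alpha}\sum_{i=1}^n\Big\{z_i\,e^{-\frac{\alpha(y_i-x_i^\top\beta')^2}{2\sigma^2}}(\pi_i')^\alpha+(1-z_i)\,e^{-\frac{\alpha(y_i-x_i^\top\omega')^2}{2\sigma^2}}(1-\pi_i')^\alpha\Big\}.
\end{align*}
Its minimizers are equivariant under invertible linear maps of $x$ and rescaling of $y$. We therefore take $\E xx^\top=I$ and $\sigma=1$. Put
\[
B=\max(1,\|\eta\|),\qquad N=n/B,\qquad \nu=\eta/\|\eta\|,\qquad T=I+(B-1)\nu\nu^\top,
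\]
where $\nu$ is any unit vector if $\eta=0$. We describe a candidate by
\[
t_1=\beta'-\beta,\quad t_2=\omega'-\omega,\quad t_3=T^{-1}(\eta'-\eta),\qquad \tau=(\sqrt n\,t_1,\sqrt n\,t_2,\sqrt N\,t_3).
\]
The subscript $12$ refers to the first two blocks together. Define
\[
\LL(\tau)=\frac{n}{1+\alpha}\{Q_\alpha(\theta')-Q_\alpha(\theta)\},\qquad J_*=\E\nabla^2\LL(0),\qquad \tau^\circ=-J_*^{-1}\nabla\LL(0).
\]
The vector $\tau^\circ$ is a sum of independent centered terms. In the original coordinates its covariance is $V=n^{-1}J^{-1}KJ^{-1}$, where $J$ and $K$ are the matrices of Wang, Jin and Kang (2026), averaged over the predictors. By Lemma~\ref{lem:pop}, $\|\tau\|$ is within constant factors of $\|V^{-1/2}(\theta'-\theta)\|$.

For distant candidates we use the discrepancy
\begin{gather*}
D(\theta')=\min(\|t_{12}\|^2,1)+\rho(\eta')\min(\|t_3\|^2,1),\\
\rho(\eta')=\min\Big\{1,\ \Big\|\frac{\eta'}{\|\eta'\|}-\nu\Big\|+\frac1{\|\eta'\|}+\frac1B\Big\},\qquad \rho(0)=1.
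\end{gather*}
The design assumptions A1--A4 are stated in Section~\ref{sec:assump} and involve one constant $\kappa$. Centered Gaussian predictors satisfy them with an absolute $\kappa$, for all $p$ and $\eta$. When $B$ is bounded, they reduce to sub-Gaussianity of $x$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\kappa$ and may change from line to line.

\begin{theorem}\label{thm:finite}
Assume A1--A4. Let $\gamma\ge1$ and $m=p+\gamma$. With probability at least $1-Ce^{-\gamma}$, the following statements hold.
\begin{enumerate}
\item For every $\theta'\in\R^{3p}$, \ $Q_\alpha(\theta')-Q_\alpha(\theta)\ge cD(\theta')-Cm/n$.
\item If $n\ge CBm$, then $Q_\alpha$ has a unique global minimizer, and its coordinates $\hat\tau$ satisfy
\[
\|\hat\tau\|\le C\sqrt m,\qquad \|\hat\tau-\tau^\circ\|\le Cm\sqrt{B/n}.
\]
\item If $n\ge Cm$ and $0\le\zeta\le1$, then, whatever the value of $B$, every $\theta'$ with $Q_\alpha(\theta')\le\inf Q_\alpha+\zeta/n$ satisfies
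\[
\|\tau_{12}-\tau^\circ_{12}\|\le C\big(m/\sqrt n+\sqrt\zeta\big).
\]
\item If $n\ge CB(m+k)$ and any $k$ triples $(x_i,y_i,z_i)$ are replaced by arbitrary values, then the resulting loss attains its minimum, and every minimizer has $\|\tau\|^2\le C(m+k)$.
\end{enumerate}
\end{theorem}

Part 3 is stated for approximate minimizers because the infimum need not be attained when $B$ is very large. In part 4, the order $n/B$ of the number of outliers cannot be increased by any method. Indeed, the expected number of rows with $z_i\ne\one(x_i^\top\nu\ge0)$ is at most $Cn/B$. If those labels are flipped and the means of their $y_i$ are changed to match, the law of the data no longer depends on $\|\eta\|$.

\section{Asymptotic Normality}\label{sec:clt}

Now let $n\to\infty$. The dimension, the parameter and the law of $x$ may vary with $n$, while $\alpha$ and $\kappa$ stay fixed. Let $\hat\theta$ be any estimator with $Q_\alpha(\hat\theta)\le\inf Q_\alpha+o(1/n)$. For a deterministic nonzero $a=(a_\beta,a_\omega,a_\eta)\in\R^{3p}$, which may also vary with $n$, put
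\[
S_n(a)=\frac{a^\top(\hat\theta-\theta)}{\sqrt{a^\top Va}}.
\]

\begin{theorem}\label{thm:clt}
Under A1--A4, $S_n(a)\stackrel{d}{\to}\mathcal N(0,1)$ in each of the following cases.
\begin{enumerate}
\item The contrast $a$ is arbitrary and $Bp^2/n\to0$.
\item $a_\eta=0$ and $p\min(B,p)/n\to0$.
\item The predictors are centered Gaussian, $a_\eta^\top\eta=0$, and $Bp/n\to0$.
\end{enumerate}
The same holds if $J$ and $K$ are replaced by their sample versions evaluated at $\hat\theta$.
\end{theorem}

For fixed $p$ and $\theta$ and bounded nondegenerate predictors, case 1 and the Cram\'er--Wold device give the limit $\mathcal N(0,J^{-1}KJ^{-1})$ of Wang, Jin and Kang (2026), now for the global minimizer. Case 3 covers the Wald test of $\eta_j=0$. The next result shows that case 1 is sharp.

\begin{theorem}\label{thm:sharp}
Let $a=(0,0,\eta)$.
\begin{enumerate}
\item Under A1--A4, if $p/n\to0$ and $n/B$ is bounded, then $S_n(a)$ exceeds a fixed constant with probability tending to one. Hence it is not asymptotically standard normal.
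\item Let the predictors be centered Gaussian and $0<\alpha\le1$. If $B\to\infty$, $p\to\infty$ and $Bp/n\to0$, then
\[
S_n(a)=S_n^\circ+\{\Gamma_\alpha+o_P(1)\}\sqrt{Bp^2/n},\qquad S_n^\circ\stackrel d\to\mathcal N(0,1),
\]
where $\Gamma_\alpha>0$ is given by \eqref{eq:Gamma} and depends only on $\alpha$.
\end{enumerate}
\end{theorem}

Thus, for fixed $p$, all contrasts have the stated limit if and only if $B/n\to0$, while contrasts of $(\beta,\omega)$ always have it. In the setting of part 2, all contrasts have it if and only if $Bp^2/n\to0$. The obstruction is a systematic inflation of $\hat\eta$ along $\eta$.

\section{Conclusion}\label{sec:conc}

The two parts of the joint DPD estimator have different effective sample sizes, $n/B$ for the binary response and $n$ for the continuous one. Although the loss couples them, inference for the continuous response can remain valid after the normal limit for the binary response has failed.

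Our results concern the unpenalized loss with a given variance and random predictors. We do not know whether the factor $\min(B,p)$ in case 2 of Theorem~\ref{thm:clt} is needed. Sparse versions with sharp dependence on $B$ are another natural problem.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balcan, M.-F. and Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. \emph{COLT}.
\item Basu, A., Ghosh, A., Jaenada, M. and Pardo, L. (2021). Robust adaptive Lasso in high-dimensional logistic regression. arXiv:2109.03028.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
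\item Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \emph{Electron. J. Stat.} 7, 2420--2456.
\item Ghosh, A. and Majumdar, S. (2020). Ultrahigh-dimensional robust and efficient sparse regression using non-concave penalized density power divergence. \emph{IEEE Trans. Inform. Theory} 66.
\item He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.
\item Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}.
\item Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhya A}.
\item Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
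\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 382--400.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\item Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.} 15, 326--391.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.
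\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, Y., Jin, R. and Kang, L. (2026). Robust joint modeling for data with continuous and binary responses. arXiv:2603.11524.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Assumptions (A1--A4) and their verification}\label{sec:assump}

Write $\xi=x^\top\nu$, $v=x^\top\eta$, $\pi=\mu(v)$, $\bar\pi=1-\pi$ and $\tilde x=Tx$, and let $\sgn(0)=1$. We assume that there is $\kappa\ge2$ such that the following hold for every unit vector $s$.
\begin{itemize}
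\item[A1.] \textbf{Tails:} $\E e^{(s^\top x)^2/\kappa^2}\le2$, and $\E[e^{(s^\top x)^2/\kappa^2}\one(|\xi|\le\lambda)]\le\kappa\lambda$ for all $\lambda\ge1/B$.
\item[A2.] \textbf{Spread in both classes:} $\E[\pi(s^\top x)^2]\ge1/\kappa$ and $\E[\bar\pi(s^\top x)^2]\ge1/\kappa$.
\item[A3.] \textbf{Spread near the boundary:} $\E[(s^\top\tilde x)^2\one(|v|\le\kappa)]\ge1/(\kappa B)$.
\item[A4.] \textbf{Margin:} If $0\le\lambda\le1$ and $\|s-\nu\|+\lambda\ge\kappa/B$, then
\[
\Pb\{\sgn(\xi)\,s^\top x\le\lambda\}\ge(\|s-\nu\|+\lambda)/\kappa.
\]
\end{itemize}

Let $x\sim\mathcal N(0,I)$. Then $\xi$ is independent of $x-\xi\nu$, and its density is bounded above and, on $[-1,1]$, below. This gives A1 and A3. Both expectations in A2 equal $1/2$ by symmetry. The event in A4 contains $\{\xi\,s^\top x<0\}$, whose probability is proportional to the angle between $s$ and $\nu$. It also contains $\{|s^\top x|\le\lambda\}$, so A4 holds.

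Now let $x$ be any sub-Gaussian vector with $\E xx^\top=I$, and let $B\le B_0$. Then A1 holds for large $\kappa$, and A4 is vacuous for $\kappa>3B_0$. By Cauchy--Schwarz, $\E[(s^\top x)^2\one(|v|\le M)]\ge1/2$ for a large constant $M$. Since $\|Ts\|\ge1$, this gives A2 and A3. Here $\kappa$ depends only on $B_0$ and the sub-Gaussian norm.

\section{Properties of the loss function}

Let $\epsilon=y-zx^\top\beta-(1-z)x^\top\omega$, which is standard normal and independent of $(x,z)$. Put $g(s)=e^{-\alpha s^2/2}$ and $b=\E g(\epsilon)=(1+\alpha)^{-1/2}$. For $u\in\R^3$, with $\pi'=\mu(v+u_3)$ and $\bar\pi'=1-\pi'$, define
\[
\ell(u)=b^3\{(\pi')^{1+\alpha}+(\bar\pi')^{1+\alpha}\}-\frac1\alpha\{z\,g(\epsilon-u_1)(\pi')^\alpha+(1-z)\,g(\epsilon-u_2)(\bar\pi')^\alpha\}.
\]
We evaluate $\ell$ at $u=(x^\top t_1,x^\top t_2,\tilde x^\top t_3)=:Z\tau$. Then $\LL(\tau)=\sum_i\{\ell_i(Z_i\tau)-\ell_i(0)\}$, where the subscript $i$ refers to the $i$th observation.

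The function $\ell$ and its partial derivatives of order at most four are bounded by $C$. Since $(\mu^\alpha)'=\alpha\mu^\alpha(1-\mu)$,
\begin{equation}\label{eq:decay}
\text{every such derivative that involves $u_3$ is bounded by } Ce^{-c|v+u_3|}.
\end{equation}
With $w=w(v)=b(\pi^\alpha\bar\pi+\pi\bar\pi^\alpha)$, differentiation gives
\begin{equation}\label{eq:psi}
\psi:=\partial_3\ell(0)=-w(z-\pi)-\{g(\epsilon)-b\}\{z\pi^\alpha\bar\pi-(1-z)\pi\bar\pi^\alpha\}.
\end{equation}
Given $x$, the vector $\nabla\ell(0)$ has mean zero and covariance $\operatorname{diag}(k_1,k_2,k_3)$, and $\nabla^2\ell(0)$ has mean $\operatorname{diag}(j_1,j_2,j_3)$. The off-diagonal terms vanish because $\epsilon$ is symmetric and $z(1-z)=0$. Here
\[
j_1=b^3\pi^{1+\alpha},\qquad k_1=(1+2\alpha)^{-3/2}\pi^{1+2\alpha},\qquad j_3=w\pi\bar\pi,\qquad k_3\ge w^2\pi\bar\pi,
\]
and $j_2,k_2$ are $j_1,k_1$ with $\bar\pi$ in place of $\pi$.

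We record three elementary facts. First, for $\|s\|\le1$,
\begin{equation}\label{eq:tilde}
|s^\top\tilde x|\le|\bar s^\top x|+|v|,\qquad\|\bar s\|\le1,
\end{equation}
where $\bar s=s-(\nu^\top s)\nu$ if $B>1$, and $\bar s=s$ if $B=1$.

Second, suppose $B>1$ and $\|t_3\|\le1/2$. Then $\nu^\top\eta'\ge B/2$, and the part of $\eta'$ orthogonal to $\nu$ has norm at most $1/2$. Hence, for every $B\ge1$,
\begin{equation}\label{eq:rho}
\rho(\eta')\le4/B\ \text{ if }\|t_3\|\le1/2,\qquad\text{and always }\ 1/B\le\rho(\eta')\le4D(\theta')+4/B.
\end{equation}

Third, call $(d,\lambda)$ \emph{admissible} if it is $(0,1)$, or $(|v|,1/B)$, or $(|\xi|/\lambda,\lambda)$ with $\lambda\ge1/B$. In each case A1 gives $\E[e^{(s^\top x)^2/\kappa^2}\one(d\le M)]\le\kappa M\lambda$ for $M\ge1$. Let
\[
G=G(x;s_1,\dots,s_6)=\sum_{j=1}^6|s_j^\top x|.
\]
Summing over dyadic values of $M$ and using Jensen's inequality, we obtain
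\begin{equation}\label{eq:tail}
\E\big[(1+d)^{-2}e^{c_0G^2}\big]\le C\lambda\qquad\text{if all }\|s_j\|\le2,\qquad c_0=(12\kappa)^{-2}.
\end{equation}

\begin{lemma}\label{lem:pop}
The matrices $J_*$ and $\operatorname{Cov}\nabla\LL(0)$ are block diagonal, with eigenvalues in $[c,C]$. Moreover, $\E\LL(\tau)\ge cnD(\theta')$ for all $\theta'$.
\end{lemma}

\begin{proof}
By \eqref{eq:tilde} and \eqref{eq:tail}, $\E(s^\top x)^4\le C$ and $\E[\{1+(s^\top\tilde x)^4\}\one(|v|\le\kappa)]\le C/B$ for unit $s$. So A2, A3 and Cauchy--Schwarz give
\begin{equation}\label{eq:small}
\begin{gathered}
\Pb(\pi\ge c,\ |s^\top x|\ge c)\ge c,\qquad \Pb(\bar\pi\ge c,\ |s^\top x|\ge c)\ge c,\\
\Pb(|v|\le\kappa,\ |s^\top\tilde x|\ge c)\ge c/B.
\end{gathered}
\end{equation}
The blocks of $J_*$ are $\E j_1xx^\top$, $\E j_2xx^\top$ and $B\,\E j_3\tilde x\tilde x^\top$. The covariance has the same form with $k_l$ in place of $j_l$. The lower bounds follow from \eqref{eq:small}, and the upper bounds from \eqref{eq:decay}, \eqref{eq:tilde} and \eqref{eq:tail}.

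Put $h(s)=1-e^{-\alpha s^2/(2+2\alpha)}$. A Gaussian integral gives
\begin{align*}
\E[\ell(u)-\ell(0)\mid x]={}&b\int_\pi^{\pi'}(s-\pi)\{s^{\alpha-1}+(1-s)^{\alpha-1}\}\,ds\\
&+\frac b\alpha\{\pi(\pi')^\alpha h(u_1)+\bar\pi(\bar\pi')^\alpha h(u_2)\}\\
\ge{}&c\big\{(\pi'-\pi)^2+\pi^{2+\alpha}\min(u_1^2,1)+\bar\pi^{2+\alpha}\min(u_2^2,1)\big\}.
\end{align*}
In the last step, either $\pi'\ge\pi/2$ or $(\pi'-\pi)^2\ge\pi^2/4$, and likewise for $\bar\pi$. By \eqref{eq:small}, the last two terms have total expectation at least $c\min(\|t_{12}\|^2,1)$, and $\E(\pi'-\pi)^2\ge cB^{-1}\min(\|t_3\|^2,1)$. This proves the claim when $\rho(\eta')\le C_1/B$, for any fixed $C_1$.

Suppose $\rho(\eta')>C_1/B$ with $C_1$ large. Apply A4 with $s=\eta'/\|\eta'\|$ and $\lambda=\min(1,1/\|\eta'\|)$, taking $s=\nu$ if $\eta'=0$. Since $\|s-\nu\|+\lambda\ge\rho(\eta')/2$, we have $\sgn(\xi)x^\top\eta'\le1$ with probability at least $c\rho(\eta')$. On that event, $|\pi'-\one(\xi\ge0)|\ge\mu(-1)$. Also $\E\{\pi-\one(\xi\ge0)\}^2\le\E e^{-2|v|}\le C/B$. Hence $\E(\pi'-\pi)^2\ge c\rho(\eta')-C/B\ge c\rho(\eta')/2$.
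\end{proof}

\section{Proof of Theorem \ref{thm:finite}}

In this section, ``with high probability'' means with probability at least $1-Ce^{-\gamma}$.

\subsection{An envelope bound}

For an admissible pair $(d,\lambda)$ and $0<\delta\le1$, define
\[
F_\delta(x;s_1,\dots,s_6)=\begin{cases}\delta(1+d)^{-2},&G\le1+d,\\ G^2\min(\delta G,1),&G>1+d.\end{cases}
\]
The second case accounts for distant observations that a data-dependent hyperplane can move to the decision boundary.

\begin{lemma}\label{lem:env}
With high probability, $\sum_iF_\delta(x_i;s_1,\dots,s_6)\le C(\delta n\lambda+m)$ simultaneously for all $s_1,\dots,s_6$ in the unit ball. Also $\E F_\delta\le C\delta\lambda$.
\end{lemma}

\begin{proof}
Put $H=(2G-1-d)_+$ and $\Phi=\delta(1+d)^{-2}+\delta H^3/(1+\delta H)$. If $G>1+d$ then $H>G$, so $F_\delta\le2\Phi$. The map $s\mapsto s^3/(1+s)$ is increasing and convex on $[0,\infty)$, so $\Phi$ is convex in $(s_1,\dots,s_6)$. We have $H\le2G$, and $H>0$ implies $1\le4G^2(1+d)^{-2}$. Therefore
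\[
\Phi\le1+4G^2,\qquad \Phi\le C\delta(1+d)^{-2}(1+G^5).
\]
For $c_1=c_0/8$ and $\|s_j\|\le2$, \eqref{eq:tail} now gives
\[
\E e^{c_1\Phi}-1\le c_1\E\Phi e^{c_1\Phi}\le C\delta\lambda.
\]
This bounds the mean. It also gives $\Pb\{c_1\sum_i\Phi_i>C\delta n\lambda+r\}\le e^{-r}$ for fixed $s_1,\dots,s_6$.

Let $\mathcal A$ be a $1/2$-net of the unit sphere with at most $5^p$ points. The convex hull of $2\mathcal A$ contains the unit ball. By convexity, the supremum of $\sum_i\Phi_i$ is at most its maximum over $(2\mathcal A)^6$. Take $r=6p\log5+\gamma$ and a union bound.
\end{proof}

\subsection{The loss near the true parameter}

\begin{lemma}\label{lem:local}
Fix $0<\delta_1\le\delta\le1/4$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $N\ge m$, then $\|\nabla\LL(0)\|\le C\sqrt m$. On the set $\{\|t_{12}\|\le\delta_1,\ \|t_3\|\le\delta\}$,
\[
\|\nabla^2\LL(\tau)-J_*\|\le C\big(\delta+\sqrt{m/N}\big),
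\]
and the first $2p$ rows of this matrix have operator norm at most $C(\delta_1+\delta/\sqrt B+\sqrt{m/n})$.
\item[(b)] If $n\ge m$, then $\|\nabla_{12}\LL(0)\|\le C\sqrt m$. On the set $\{\|t_{12}\|\le\delta_1,\ t_3=0\}$, the leading $2p\times2p$ block of $\nabla^2\LL(\tau)-J_*$ has norm at most $C(\delta_1+\sqrt{m/n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_{(1)}=x_{(2)}=x$, $x_{(3)}=\tilde x$, $n_1=n_2=n$ and $n_3=N$. Tested on unit vectors $s,s'$, block $(k,l)$ of the Hessian is $(n_kn_l)^{-1/2}\sum_iY_i(\tau)$, where
\[
Y(\tau)=\partial_k\partial_l\ell(u)\,(s^\top x_{(k)})(s'^\top x_{(l)}).
\]
Form $G$ from $t_1/\delta_1$, $t_2/\delta_1$, $t_3/\delta$ and the test vectors, replacing each vector that multiplies $\tilde x$ as in \eqref{eq:tilde}. Unused arguments of $G$ are set to zero. Then $|u_1|+|u_2|\le\delta_1G$ and $\|u\|\le\delta(G+|v|)$.

Put $q=\sup_{0\le r\le1}e^{-c|v+ru_3|}$, with $c$ from \eqref{eq:decay}. If $G\le1+|v|$, then $|u_3|\le1/4+|v|/2$, so $q\le Ce^{-c|v|/2}$. Otherwise $G+|v|\le2G$ and $q\le1$. Hence, for the pair $(|v|,1/B)$,
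\begin{equation}\label{eq:env1}
q\,(G+|v|)^2\min(\|u\|,1)\le CF_\delta,\qquad q\,(G+|v|)^2\le CF_1.
\end{equation}
For the pair $(0,1)$ we have directly
\begin{equation}\label{eq:env2}
G^2\min(|u_1|+|u_2|,1)\le F_{\delta_1},\qquad G^2\le F_1.
\end{equation}

If $k=3$ or $l=3$, then \eqref{eq:decay}, \eqref{eq:env1} and Lemma~\ref{lem:env} give
\[
\sum_i|Y_i(\tau)-Y_i(0)|\le C(\delta N+m).
\]
If $k,l\le2$, then $\partial_k\partial_l\ell$ changes by at most $C\min(|u_1|+|u_2|,1)+Cq\min(|u_3|,1)$. The same sum is then at most $C(\delta_1n+\delta N+m)$, and the term $\delta N$ is absent when $t_3=0$. These bounds hold on an event that depends only on the predictors.

At $\tau=0$ we have $|Y(0)|\le CG^2$ if $k,l\le2$, and $|Y(0)|\le C(1+G^2)(1+|v|)^{-2}$ otherwise. By \eqref{eq:tail}, $\E|Y(0)|^j$ is at most $C^jj!$ in the first case and $C^jj!/B$ in the second. Bernstein's inequality and $1/4$-nets for $s,s'$ bound the centered sums uniformly by $C\sqrt{nm}$ and $C\sqrt{Nm}$, respectively. The summands of the gradient are centered and obey the same moment bounds. Dividing by $\sqrt{n_kn_l}$ for the Hessian, and by $\sqrt{n_k}$ for the gradient, proves the lemma.
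\end{proof}

\subsection{The loss on the whole parameter space}

Let
\[
\Delta=|\pi'-\pi|+|(\pi')^\alpha-\pi^\alpha|+|(\bar\pi')^\alpha-\bar\pi^\alpha|.
\]
Replacing $\eta$ by $\eta'$ changes $\ell$, and its first two derivatives in $(u_1,u_2)$, by at most $C\Delta$.

Fix $\lambda\in[1/B,1)$ and put $d=|\xi|/\lambda$. Suppose that $\rho(\eta')\le\lambda$. Then $\|\eta\|$ and $\|\eta'\|$ are at least $1/\lambda$, and $s'=(\eta'/\|\eta'\|-\nu)/\lambda$ has norm at most one. For $\|s\|\le1$ take $G=|s^\top x|+2|s'^\top x|$. If $G\le1+d$ and $d>1$, then $x^\top\eta$ and $x^\top\eta'$ have the same sign and absolute value at least $(d-1)/2$. So $\Delta\le Ce^{-cd}$ whenever $G\le1+d$. Since always $\Delta\le3$, we get $\Delta(1+d+|s^\top x|)^2\le CF_1$. By Lemma~\ref{lem:env}, with high probability,
\begin{equation}\label{eq:Delta}
\sup_{\rho(\eta')\le\lambda,\ \|s\|\le1}\ \sum_i\Delta_i(1+d_i+|s^\top x_i|)^2\le C(n\lambda+m).
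\end{equation}
Each of these sums also has expectation at most $Cn\lambda$.

\begin{lemma}\label{lem:global}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, with high probability, for all $\theta'$,
\[
|\LL(\tau)-\E\LL(\tau)|\le\varepsilon n\{\min(\|t_{12}\|^2,1)+\rho(\eta')\}+C_\varepsilon m.
\]
\end{lemma}

\begin{proof}
For a function $f$ of one observation, write $\mathbb S f=\sum_i(f_i-\E f)$. We first show that, for a fixed event $A$ concerning $x$, with high probability,
\begin{equation}\label{eq:vc}
\sup_{\theta'}|\mathbb S\{\one_A\ell(u)\}|\le C\big(\sqrt{n\Pb(A)m}+m\big).
\end{equation}
Every nonlinear factor in $\ell$ is a function of bounded variation of $x^\top\eta'$, $y-x^\top\beta'$ or $y-x^\top\omega'$. Write each as $f(s)=f(-\infty)+\int\one(s>r)f'(r)\,dr$. Then $\ell$ is a signed mixture of indicators, with total mass at most $C$. The sets involved are intersections of at most two half-spaces in $(x,y)$ and possibly a value of $z$. They form a class of VC dimension at most $Cp$.

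For $n'$ independent observations, the centered counts over such a class are at most $C\sqrt{n'm}$ with high probability. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. Apply it conditionally on the number $n'$ of observations in $A$. Bernstein's inequality gives $|n'-n\Pb(A)|\le C(\sqrt{n\Pb(A)\gamma}+\gamma)$, and \eqref{eq:vc} follows.

Now write $\ell(u)-\ell(0)=f^{(1)}+f^{(2)}$, where
\[
f^{(1)}=\ell(u_1,u_2,0)-\ell(0),\qquad f^{(2)}=\ell(u)-\ell(u_1,u_2,0).
\]
Below we use confidence parameter $\gamma+j$ at scale $j\ge0$, so that the failure probabilities are summable.

\emph{First term.} By A1 and the Lipschitz property of $\ell$, the process $\mathbb Sf^{(1)}$ has sub-Gaussian increments in the metric $C\sqrt n\|t_{12}-t_{12}'\|$. Put $R_j^2=2^jm/n$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives
\[
\sup_{\|t_{12}\|\le R_j}|\mathbb Sf^{(1)}|\le CR_j\sqrt{n(m+j)}\le\tfrac12\varepsilon nR_j^2+C_\varepsilon m.
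\]
For $\|t_{12}\|\le1$ take the smallest $j$ with $\|t_{12}\|\le R_j$. For $\|t_{12}\|>1$ use \eqref{eq:vc} with $\Pb(A)=1$. In both cases $|\mathbb Sf^{(1)}|\le\varepsilon n\min(\|t_{12}\|^2,1)+C_\varepsilon m$.

\emph{Second term.} Put $\lambda_j=2^j\max(1/B,m/n)$, and let $M\ge1$. If $\lambda_j<1$, take $A=\{|\xi|\le M\lambda_j\}$, which has probability at most $\kappa M\lambda_j$. On $A$ use \eqref{eq:vc}. Off $A$ use $|f^{(2)}|\le C\Delta\le C\Delta d/M$, together with \eqref{eq:Delta} and its expectation bound. This gives
\[
\sup_{\rho(\eta')\le\lambda_j}|\mathbb Sf^{(2)}|\le C\Big\{\sqrt{Mn\lambda_j(m+j)}+m+j+\frac{n\lambda_j}M\Big\}.
\]
If $\lambda_j\ge1$, the same bound follows from \eqref{eq:vc} with $\Pb(A)=1$. Choose $M$ to be a large multiple of $1/\varepsilon$. Since $n\lambda_j\ge2^jm$, the right side is at most $\frac12\varepsilon n\lambda_j+C_\varepsilon m$. The smallest $j$ with $\rho(\eta')\le\lambda_j$ has $\lambda_j\le2\rho(\eta')+m/n$, which completes the proof.
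\end{proof}

\subsection{Completion of the proof}

\emph{Part 1.} Choose a small constant $\delta$ and a large constant $C_1$. By Lemmas~\ref{lem:pop} and \ref{lem:local}(a), if $N\ge C_1m$, then $\nabla^2\LL\succeq cI$ on
\[
\mathcal U=\{\|t_{12}\|\le\delta,\ \|t_3\|\le\delta\}.
\]
Outside $\mathcal U$ we have $\rho(\eta')\le D(\theta')/\delta^2$. There, Lemmas~\ref{lem:pop} and \ref{lem:global} with small $\varepsilon$ give
\begin{equation}\label{eq:growth}
\LL(\tau)\ge cnD(\theta')-Cm.
\end{equation}
Inside $\mathcal U$ we have $n\rho(\eta')\le4N$ by \eqref{eq:rho}. If $N<C_1m$, the same two lemmas give \eqref{eq:growth}. If $N\ge C_1m$, strong convexity gives $\LL(\tau)\ge c\|\tau\|^2-C\sqrt m\|\tau\|$. Since $nD(\theta')\le4\|\tau\|^2$ on $\mathcal U$, \eqref{eq:growth} follows again.

\emph{Part 2.} We always have
\begin{equation}\label{eq:Dlow}
nD(\theta')\ge n\min(\|t_{12}\|^2,1)+N\min(\|t_3\|^2,1).
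\end{equation}
Let $N\ge C_2m$ with $C_2$ large. By \eqref{eq:growth} and \eqref{eq:Dlow}, the set $\{\LL\le1\}$ lies in a ball $\|\tau\|\le C\sqrt m$ contained in the interior of $\mathcal U$. So a global minimizer exists and is unique. Let $\bar H$ be the average Hessian on the segment from $0$ to $\hat\tau$. Stationarity gives $\nabla\LL(0)+\bar H\hat\tau=0$, that is,
\begin{equation}\label{eq:bahadur}
\hat\tau-\tau^\circ=-J_*^{-1}(\bar H-J_*)\hat\tau.
\end{equation}
Now apply Lemma~\ref{lem:local}(a) with $\delta_1=C\sqrt{m/n}$ and $\delta=C\sqrt{m/N}$. Strong convexity also shows that every $\tau$ with $\LL(\tau)\le\inf\LL+\zeta$, $\zeta\le1$, is within $C\sqrt\zeta$ of $\hat\tau$.

\emph{Part 3.} Suppose first that $N\ge C_2m$. With the radii just used, the first $2p$ rows of $\bar H-J_*$ have norm at most $C\sqrt{m/n}$. Since $J_*$ is block diagonal, \eqref{eq:bahadur} proves the claim.

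Suppose now that $N<C_2m$, and let $\theta'$ be an approximate minimizer. Then $\LL(\tau)\le1$. By \eqref{eq:growth} and \eqref{eq:rho}, $\rho(\eta')\le\lambda:=C_3m/n$, where $1/B\le\lambda<1$ if $n\ge Cm$. Hold $\eta'$ fixed and regard $\LL$ as a function of $\tau_{12}$. By \eqref{eq:growth}, its sublevel set at level $1$ lies in a ball of radius $C\sqrt m$.

By \eqref{eq:Delta}, replacing $\eta$ by $\eta'$ changes the gradient of this function by at most $Cm/\sqrt n$, and its Hessian by at most $Cm/n$. Lemma~\ref{lem:local}(b) then shows that, on the ball, its Hessian is within $C\sqrt{m/n}$ of the leading block of $J_*$. The function is therefore strongly convex there. The argument for \eqref{eq:bahadur} places its minimizer within $Cm/\sqrt n$ of $\tau^\circ_{12}$. The given $\tau_{12}$ is within $C\sqrt\zeta$ of that minimizer.

\emph{Part 4.} Since $\ell$ is bounded, replacing $k$ observations changes $\LL$ by at most $Ck$, uniformly in $\tau$. On the set where the new function is nonpositive, \eqref{eq:growth} gives $nD(\theta')\le C(m+k)$. By \eqref{eq:Dlow} and $N\ge C(m+k)$, this nonempty closed set lies in $\{\|\tau\|^2\le C(m+k)\}$. The claim follows by compactness. \qed

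\section{Proof of Theorem \ref{thm:clt}}

In the coordinates $\tau$, there is a deterministic unit vector $s$ with
\[
S_n(a)=s^\top\hat\tau/\{\operatorname{Var}(s^\top\tau^\circ)\}^{1/2}.
\]
Its third block $s_3$ is proportional to $Ta_\eta$. The denominator lies in $[c,C]$ by Lemma~\ref{lem:pop}. By the moment bounds in the proof of Lemma~\ref{lem:local}, the absolute third moments of the summands of $s^\top\tau^\circ$ add up to at most $C/\sqrt N$. If $s_3=0$, they add up to at most $C/\sqrt n$. So Lyapunov's theorem applies in all three cases, and it remains to show that $s^\top(\hat\tau-\tau^\circ)=o_P(1)$. Whenever $p/N\to0$, the proof of Theorem~\ref{thm:finite}(2) allows us to take $\hat\tau$ to be the exact minimizer.

\emph{Case 1.} By Theorem~\ref{thm:finite}(2), $\|\hat\tau-\tau^\circ\|=O_P(p/\sqrt N)=o_P(1)$.

\emph{Case 2.} If $p^2/n\to0$, use Theorem~\ref{thm:finite}(3). Passing to subsequences, we may otherwise assume that $n=O(p^2)$ and $p/N\to0$. Take $\gamma=p$ and $\delta=C_4\sqrt{p/N}$ with $C_4$ large. Let $\mathcal G$ be the event on which
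\begin{itemize}
\item[(i)] inequality \eqref{eq:growth} holds for all $\tau$;
\item[(ii)] $\|\nabla\LL(0)\|\le C\sqrt p$ and $\|\nabla^2\LL(0)-J_*\|\le C\sqrt{p/N}$;
\item[(iii)] the bounds of Lemma~\ref{lem:env} hold for $F_\delta$ and $F_1$, with both pairs $(0,1)$ and $(|v|,1/B)$.
\end{itemize}
Intersect $\mathcal G$ with its image under $\epsilon\mapsto-\epsilon$, where now $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. We still have $\Pb(\mathcal G^c)\le Ce^{-p}$.

Condition on all $(x_i,z_i)$ and regard $\mathcal G$ as a symmetric closed subset of $\R^n$. Condition (iii) does not involve $\epsilon$. Moving $\epsilon$ by at most $1/n$ changes $\LL$ uniformly by $O(n^{-1/2})$. By (iii), \eqref{eq:env1} and \eqref{eq:env2}, it also changes the gradient and Hessian at zero by $O(n^{-1/2})$. So (i) and (ii) hold with larger constants on the $1/n$-neighborhood of $\mathcal G$.

On this neighborhood, the proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:finite}(2) show that $\hat\tau$ is unique, that $\|\hat\tau\|+\|\tau^\circ\|\le C\sqrt p$, and that $\hat H=\nabla^2\LL(\hat\tau)$ satisfies $\|\hat H-J_*\|\le C\delta$. By the implicit function theorem, $f=s^\top(\hat\tau-\tau^\circ)$ is smooth in $\epsilon$ there.

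Let $A(\tau)$ be the $n\times3p$ matrix whose $i$th row is $(1,1,0)\nabla^2\ell_i(Z_i\tau)Z_i$. Since $\partial_\epsilon\ell=-(\partial_1+\partial_2)\ell$, differentiating the stationarity equation gives
\[
\nabla_\epsilon f=A(\hat\tau)\hat H^{-1}s-A(0)J_*^{-1}s.
\]
For a unit vector $s'\in\R^{3p}$, form $G$ as in Lemma~\ref{lem:local}, with $\delta_1=\delta$ and the three blocks of $s'$ as test vectors. Then \eqref{eq:decay}, \eqref{eq:env1}, \eqref{eq:env2} and (iii) give
\begin{align*}
\|A(\hat\tau)s'\|^2&\le C\sum_i\Big\{\frac{G_i^2}n+\frac{q_i(G_i+|v_i|)^2}N\Big\}\le C,\\
\|\{A(\hat\tau)-A(0)\}s'\|^2&\le C\Big\{\frac{\delta n+p}n+\frac{\delta N+p}N\Big\}\le C\delta.
\end{align*}
Hence $\|\nabla_\epsilon f\|^2\le C\delta$.

The loss is unchanged when $\epsilon$ and $\tau_{12}$ both change sign. Since $s_3=0$, the function $f$ is odd in $\epsilon$. Put $\chi=\{1-2n\operatorname{dist}(\epsilon,\mathcal G)\}_+$. Then $f\chi$, extended by zero, is odd and Lipschitz on $\R^n$, and $\nabla\chi=0$ almost everywhere on $\mathcal G$. Apply the Gaussian Poincar\'e inequality conditionally and take expectations:
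\[
\E(f\chi)^2\le\E\|\nabla_\epsilon(f\chi)\|^2\le C\delta+Cn^2p\,e^{-p}\to0.
\]
Since $\chi=1$ on $\mathcal G$, we conclude that $f=o_P(1)$.

\emph{Case 3.} The first two blocks are covered by case 2, and $s_3$ is orthogonal to $\eta$. Rotate all $x_i$ by an orthogonal map that fixes $\eta$, keeping $(z_i,\epsilon_i)$ unchanged. This preserves the law of the data and rotates each block of $\hat\tau$ and $\tau^\circ$. Let $R$ be the projection of $\hat\tau_3-\tau_3^\circ$ on $\eta^\perp$, set to zero if there is no unique minimizer. Then $R$ is spherically distributed in $\eta^\perp$. If $s_3\ne0$, this space has dimension at least $p/2$. By Theorem~\ref{thm:finite}(2),
\[
\E\big[(s_3^\top R)^2\ \big|\ \|R\|\big]\le2\|R\|^2/p=O_P(p/N)=o_P(1).
\]

\emph{Estimated covariance.} The diagonal matrices with entries $j_l(v+u_3)$ and $k_l(v+u_3)$ satisfy the bounds on $\nabla^2\ell(u)$ used in Lemma~\ref{lem:local}. That lemma therefore applies to the sample versions of $J$ and $K$. In the coordinates $\tau$, they are consistent in operator norm when $p/N\to0$.

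When $p^2/n\to0$ in case 2, only the leading blocks are needed. For $N\ge C_2m$, use the bound on the first $2p$ rows. For $N<C_2m$, use Lemma~\ref{lem:local}(b) and \eqref{eq:Delta}, noting that $j_1,j_2,k_1,k_2$ change by at most $C\Delta$. Slutsky's lemma completes the proof. \qed

\section{Proof of Theorem \ref{thm:sharp}}

Here $S_n(a)=\nu^\top\hat\tau_3/\{\operatorname{Var}(\nu^\top\tau^\circ_3)\}^{1/2}$.

\emph{Part 1.} By Theorem~\ref{thm:finite}(1) and \eqref{eq:rho}, $\rho(\hat\eta)\to0$ in probability. So $\nu^\top\hat\eta>0$ with probability tending to one. On that event,
\[
\nu^\top\hat\tau_3=\sqrt N(\nu^\top\hat\eta-B)/B\ge-\sqrt N.
\]
Since $N$ is bounded and the variance is at least $c$, the claim follows.

\emph{Part 2.} We may again take $\hat\tau$ to be the exact minimizer. Let $\psi'=\partial_3^2\ell(0)$ and $\psi''=\partial_3^3\ell(0)$. These are the derivatives of \eqref{eq:psi} in $v$ at fixed $(z,\epsilon)$. Define
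\begin{gather*}
\bar j=B\,\E j_3,\qquad \bar k=B\,\E k_3,\qquad j_v=B\,\E v^2j_3,\qquad k_v=B\,\E v^2k_3,\\
m_2=B\,\E v\psi\psi',\qquad m_3=B\,\E v\psi''.
\end{gather*}
Let $\phi$ be the standard normal density. For exponentially decaying $f$, we have $B\,\E f(v)\to\phi(0)\int f$ as $B\to\infty$. So all six quantities converge, the first four to positive limits. Also
\[
\nu^\top\tau_3^\circ=-\frac1{j_v\sqrt N}\sum_iv_i\psi_i,\qquad \operatorname{Var}(\nu^\top\tau^\circ_3)=\frac{k_v}{j_v^2}.
\]

Take $\gamma=p$ and $\delta=C\sqrt{p/N}$. By Theorem~\ref{thm:finite}(2), $\|\hat\tau-\tau^\circ\|=o_P(\sqrt p)$, and $\|\hat t_{12}\|,\|\hat t_3\|\le\delta$ with probability tending to one. Since $\nu^\top\tilde x=v$, stationarity in the direction $\nu$ reads
\begin{equation}\label{eq:radial}
\sum_iv_i\,\partial_3\ell_i(Z_i\hat\tau)=0.
\end{equation}
We expand this equation to second order.

\emph{Remainder.} The remainder for one observation is at most $C\|u\|^2\min(\|u\|,1)$. Indeed, if $|u_3|\le1+|v|/2$, this follows from Taylor's theorem and $|v|q\le C$. Otherwise $\|u\|\ge1$ and $|v|\le2\|u\|$, and we bound the function and its Taylor polynomial separately. When $G\le1+|v|$, Taylor's theorem gives the better bound $C|v|q\|u\|^3\le C\delta^3(1+|v|)^{-2}$. So the remainder is always at most $C\delta^2F_\delta$, for the pair $(|v|,1/B)$. By Lemma~\ref{lem:env}, the total is $O_P\{\delta^2(\delta N+p)\}=o_P(p)$.

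\emph{Linear term.} For $l=1,2$, the coefficient of $\hat\tau_l$ is $n^{-1/2}\sum_iv_i\,\partial_l\partial_3\ell_i(0)\,x_i$. It has mean zero and expected squared norm at most $Cp/B$, so it contributes $o_P(p)$. The coefficient of $\nu^\top\hat\tau_3$ is $N^{-1/2}\sum_iv_i^2\psi_i'=\sqrt N\{j_v+o_P(1)\}$.

For the remaining directions, put $x_i^\perp=x_i-\xi_i\nu$ and
\[
U=N^{-1/2}\sum_iv_i\psi_i'x_i^\perp,\qquad W=N^{-1/2}\sum_i\psi_ix_i^\perp.
\]
The projection of $\tau_3^\circ$ on $\nu^\perp$ is $-W/\bar j$. Given all $(v_i,z_i,\epsilon_i)$, the $p-1$ coordinate pairs of $(U,W)$ are independent centered Gaussian pairs with a common covariance matrix. The entries of that matrix have bounded means and variances $O(1/N)$. Since $p\to\infty$,
\[
U^\top W=p\{m_2+o_P(1)\},\qquad\|W\|^2=p\{\bar k+o_P(1)\},\qquad\|U\|^2=O_P(p).
\]
Thus $U^\top\hat\tau_3=-pm_2/\bar j+o_P(p)$.

\emph{Quadratic term.} Its matrix is $\frac12\sum_iv_iZ_i^\top\nabla^2\partial_3\ell_i(0)Z_i$. By the Bernstein argument in Lemma~\ref{lem:local}, it is within $o_P(1)$ of its mean in operator norm. All blocks of the mean other than $(3,3)$ are $O(B^{-1/2})$. Block $(3,3)$ equals $\frac12m_3(I-\nu\nu^\top)+O(1)\nu\nu^\top$. Since $\nu^\top\hat\tau_3=o_P(\sqrt p)$, the quadratic term is $pm_3\bar k/(2\bar j^2)+o_P(p)$.

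Substituting the three terms in \eqref{eq:radial} and standardizing proves the stated expansion, with
\begin{equation}\label{eq:Gamma}
\Gamma_\alpha=\lim_{B\to\infty}\frac{2m_2\bar j-m_3\bar k}{2\bar j^2\sqrt{k_v}}.
\end{equation}

\emph{Positivity.} From now on the six symbols denote their limits. By \eqref{eq:psi},
\[
\E[\partial_3\ell(0,0,u_3)\mid v]=w(v+u_3)\{\mu(v+u_3)-\mu(v)\}.
\]
Differentiating twice in $u_3$ gives $\E[\psi''\mid v]=j_3'+w'\mu'$. Moreover,
\[
w(v)=\frac{2b\cosh\{(1-\alpha)v/2\}}{\{2\cosh(v/2)\}^{1+\alpha}}
\]
is decreasing in $|v|$ for $0<\alpha\le1$. Integration by parts yields
\[
m_3=-\bar j+\phi(0)\int vw'(v)\mu'(v)\,dv<-\bar j.
\]

Next let $\Lambda(v)=\E[\psi^2\mid v,z=0]-\E[\psi^2\mid v,z=1]$. By \eqref{eq:psi},
\[
\Lambda(v)=w^2(\pi^2-\bar\pi^2)+\operatorname{Var}\{g(\epsilon)\}\,(\pi^2\bar\pi^{2\alpha}-\bar\pi^2\pi^{2\alpha}),
\]
which has the sign of $v$ when $\alpha\le1$. Differentiating $k_3=\E[\psi^2\mid v]$ gives $2\E[\psi\psi'\mid v]=k_3'+\mu'\Lambda$. Therefore
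\[
2m_2=-\bar k+\phi(0)\int v\mu'(v)\Lambda(v)\,dv>-\bar k.
\]
The two inequalities give $2m_2\bar j-m_3\bar k>0$, so $\Gamma_\alpha>0$. \qed

\end{document}
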